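\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1][Proof]{\noindent{\bf #1\ }}{\hfill $\Box$\vskip 0.1in}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RL}{\mathbb{R}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Stabilizability of Fully Utilized Queueing Networks\\ With and Without Knowledge of the Future}
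\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider head-of-line multiclass queueing networks with Markovian routing in which every server has an infinite supply of new jobs and is never allowed to idle. Processing times are independent, positive and non-constant, with finite means but otherwise arbitrary distributions. We determine which of these networks can be stabilized. If the matrix of mean workloads has full row rank and some strictly positive vector of production rates loads all servers exactly, then an explicit preemptive policy keeps the time-average distributions of the queue lengths tight. If not, then with probability one every schedule spends a vanishing fraction of time in every bounded set. This includes schedules chosen with knowledge of all future processing times and routes. In particular we prove, for non-constant processing times, the conjecture of Nazarathy, Rojas-Nandayapa and Salisbury on critical push-pull networks, even rings and re-entrant lines. The main step shows that independent non-degenerate mean zero random walks cannot be interleaved so that their sum is tight.
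\end{abstract}

\end{frontmatter}

\section{Introduction}

The first question about a controlled queueing network is whether some policy keeps its queues stable. For open multiclass networks driven by outside arrivals the familiar requirement is that every server has spare capacity. See \cite{Bramson} and \cite{MeynBook} for accounts of this theory.

Networks that produce their own arrivals can do without spare capacity. In the push-pull network of \cite{KW}, two job streams run through two servers in opposite directions. Stream $i$ consists of a \emph{push} operation at rate $\lambda_i$, which draws on an unlimited supply, followed by a \emph{pull} operation at rate $\mu_i$. If $\lambda_i<\mu_i$ for both streams, or $\lambda_i>\mu_i$ for both, the queues can be kept stable although neither server ever rests \cite{KNW,NW}. Guo, Lefeber, Nazarathy, Weiss and Zhang \cite{GLNWZ} posed the problem of stable operation at full utilization for general multiclass networks with unlimited supplies. They found stable policies, under restrictions on the parameters, for re-entrant lines, for pairs of such lines on two servers, and for rings. Each model required its own analysis.

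In the other direction, Nazarathy, Rojas-Nandayapa and Salisbury \cite{NRS} showed that the critical push-pull network ($\lambda_i=\mu_i$) cannot be stabilized, and neither can critical even rings or critical re-entrant lines on two servers. They use a rank deficiency of the drift matrix to find a linear function of the queue lengths that is a martingale under all policies. The argument assumes that processing times are exponential and that the controller does not know them beforehand. It is conjectured in \cite{NRS} that the first assumption can be removed.

The second assumption raises a more basic question: is the obstruction in the network, or only in what the controller knows? A controller who sees the processing times can try to match long jobs on one server with long jobs on another, and the martingale property is lost. In other problems such knowledge is decisive. In admission control it turns a delay that diverges in heavy traffic into a bounded one \cite{SSX}. It also allows two random walks on a large complete graph to be scheduled, with positive probability, so that they never collide \cite{Gacs,BSS}.

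Our model has $L$ servers, $M\ge1$ queues and $d$ operations. Operation $k$ belongs to server $\sigma(k)$. For $k\le M$ it is a \emph{pull}, which serves queue $k$. For $k>M$ it is a \emph{push}, which starts a new job. Every server has at least one push. On completing operation $k$ a job joins queue $l$ with probability $P_{kl}$, and otherwise leaves. We assume that all jobs eventually leave and that every queue can be reached from some push. A server that is allowed to idle is represented by giving it a push whose jobs leave at once, and a renewal arrival stream is a server whose only operation is a push. Ordinary open multiclass networks are therefore included.

Let $\xi_k(n)$ be the duration of the $n$-th execution of operation $k$, and let $\bzeta_k(n)\in\mathbb{Z}^M$ be the change that it makes to the vector of queue lengths. These $2d$ sequences are i.i.d.\ and mutually independent. The durations are strictly positive and non-constant, with finite means $1/\mu_k$. Service is head-of-line and preemptive-resume: an operation may be interrupted, but it uses its durations in the given order.

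A \emph{schedule} is a vector $\mathbf{T}(t)$ of non-decreasing functions, where $T_k(t)\ge0$ is the time given to operation $k$ during $[0,t]$. With $\nu_k(u):=\max\{n:\xi_k(1)+\dots+\xi_k(n)\le u\}$, the queue lengths are
\begin{equation}\label{eq:Q}
\bQ(t)=\bQ(0)+\sum_{k=1}^d\ \sum_{n\le\nu_k(T_k(t))}\bzeta_k(n).
\end{equation}
We require that no time is given to an empty queue and that $\sum_{k:\sigma(k)=\ell}T_k(t)=t$ for every server $\ell$. A schedule may depend in any way on the whole realization. By a \emph{policy} we mean the much more limited kind of control in which each server chooses one operation as a fixed function of $\bQ(t)$. Write $\|\cdot\|$ for the Euclidean norm, $\ind$ for an indicator, and
\[
\rho_K(t):=\frac1t\int_0^t\ind\{\|\bQ(s)\|\le K\}\,ds .
\]

\begin{definition}
A network is {\bf stabilizable} if there is a policy under which, from every initial state, $\lim_{K\to\infty}\liminf_{t\to\infty}\rho_K(t)=1$ almost surely. It is {\bf strongly non-stabilizable} if, outside a single event of probability zero, $\lim_{t\to\infty}\rho_K(t)=0$ for every initial state, every schedule and every $K$.
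\end{definition}

By the ergodic theorem, a strongly non-stabilizable network has no control under which it is described by a positive Harris recurrent Markov process.

Our main result, Theorem~\ref{thm:main}, is that every network is of one of these two kinds. Let $\bW$ be the matrix with a row for each server and a column for each push, whose $(\ell,k)$ entry is the mean total time that a job started by $k$ needs from server $\ell$. The network is stabilizable if
\begin{equation}\label{eq:crit}
\mathrm{rank}(\bW)=L\quad\mbox{and}\quad \bW\btheta=\one\ \mbox{ for some }\btheta\mbox{ with all entries positive},
\end{equation}
and it is strongly non-stabilizable otherwise. Thus only the means and the routing probabilities matter, and knowledge of the future does not enlarge the stability region. Under our assumptions this decides when the policies sought in \cite{GLNWZ} exist, and proves the conjecture of \cite{NRS} for all three families of networks treated there. Some randomness is clearly needed, since a critical push-pull network with constant durations can run a single stream forever with a bounded queue.

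Most of the work is in the negative half. We replace the martingale argument by a theorem on interleavings of independent random walks. An interleaving is a monotone lattice path. Seen from a typical point such a path is nearly straight on all large scales, and there are too few nearly straight paths for one of them to avoid a pattern of positive probability. This is in the spirit of the absence of directed crossings in fractal percolation \cite{Chayes,CPP} and of differentiable arcs in the level sets of the Brownian sheet \cite{DM}. With first moments only, there may be no single scale that gives a contradiction. We then show that isolated large steps force long excursions, whose total length over all scales is more than stationarity allows.

The positive half uses a policy of maximum pressure type \cite{TE,DL}. As in Meyn's generalized MaxWeight policies \cite{Meyn09}, the Lyapunov function is modified near the boundary of the orthant so that the minimizing action is feasible. Necessary and sufficient stability conditions have also recently been found for non-anticipating matching on hypergraphs \cite{Mathieu,NB}.

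Section~2 contains the theorem on random walks. In Section~3 we derive from it a general condition for strong non-stabilizability. In Section~4 we prove the main result and apply it to rings and to re-entrant lines. Section~5 has closing comments.

\section{Interleaved Random Walks Cannot Be Balanced}

In this section $\{Y_k(n),n\ge1\}$, $k=1,\dots,d$, are independent i.i.d.\ sequences of integrable real random variables with mean zero. We write $S_k(n)$ for their partial sums and $Y_k$ for $Y_k(1)$. Walk $k$ is \emph{trivial} if $Y_k=0$ a.s. An \emph{interleaving} is any sequence of labels $I_1,I_2,\ldots\in\{1,\dots,d\}$. Put
\[
N_k(n):=\#\{1\le j\le n: I_j=k\},\qquad y_n:=Y_{I_n}\big(N_{I_n}(n)\big),
\]
so that $y_n$ is the next unused step of walk $I_n$.

Fix a realization of the walks and an interleaving. Consider the law of $(I_{n+j},y_{n+j})_{j\ge1}$ when $n$ is uniform on $\{0,\dots,N-1\}$. Any weak limit $\sP_0$ of these laws along a sequence $N\to\infty$ is stationary. We call a stationary law $\sP$ \emph{attainable}, for the given realization, if $\sP\le C\,\sP_0$ for some constant $C$ and some limit $\sP_0$ of some interleaving. The symbols $\Prob$ and $\E$ always refer to the original walks. Under a stationary law we keep the notation $I_n$, $y_n$, $N_k(n)$ for the coordinates. By the ergodic theorem the frequencies $v_k:=\lim_n N_k(n)/n$ exist a.s., and label $k$ a.s.\ never occurs on $\{v_k=0\}$.

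\begin{theorem}\label{thm:walks}
The following holds for almost every realization of the walks. Let $(I_n,y_n,X_n)_{n\in\mathbb{Z}}$ be a stationary sequence, with $X_n$ real valued, such that the law of $(I_n,y_n)_{n\ge1}$ is attainable and
\[
y_n=X_n-X_{n-1}.
\]
Then, almost surely, only labels of trivial walks occur in this sequence.
\end{theorem}

The proof needs two lemmas. The first says that on large scales the walks still look independent under an attainable law, if small shifts are allowed. Fix a set $J$ of labels and $\eps>0$. A \emph{pattern of length $r$} is a Borel set $F\subset(\RL^r)^J$. We write $\Prob(F)$ for the probability that the first $r$ steps of the walks in $J$ form an element of $F$. For a sequence $(I_n,y_n)_{n\ge1}$, let $H(F)$ be the following event: there are integers $0\le z_k\le\eps r$, $k\in J$, such that if the first $z_k$ steps with label $k$ are skipped, the next $r$ steps with label $k$, for $k\in J$, form an element of $F$.

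\begin{lemma}\label{lem:pattern}
The following holds for almost every realization, for all $J$ and all $p,\eps>0$. If $\sP$ is attainable and $v_k\ge p$ holds $\sP$-a.s.\ for all $k\in J$, then
\[
\liminf_{r\to\infty}\ \inf_F\ \big[\sP(H(F))-\Prob(F)\big]\ \ge\ 0,
\]
where the infimum is over open patterns of length $r$.
\end{lemma}

\begin{proof}
It suffices to consider rational $p,\eps\in(0,1)$. An open set is an increasing union of finite unions of closed boxes with rational corners, so we may take $F$ to be such a finite union. Fix also a rational $\eta\in(0,1)$ and an integer $r\ge12/\eps$. There are countably many choices in all, so the null sets below can be combined.

Put $m=\lceil3/p\rceil$ and $u=\lfloor\eps r/3\rfloor\ge\eps r/4$. Let $h>m$ be a large integer, to be chosen in terms of $d,p,\eps,\eta$ only. Let ${\cal V}\subset[p,1]^J$ be a set of at most $(9h/\eps)^d$ points that is $\eps/(8h)$-dense in the maximum norm. Let $H'\subset H(F)$ be the event defined as $H(F)$, with the further requirement that all the steps involved occur among the first $mr$ terms. It is closed in the sequence space.

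The \emph{segment at $n$} consists of the terms $n+1,\dots,n+hr$. We call it \emph{straight} if for some $w\in{\cal V}$,
\begin{equation}\label{eq:straight}
|N_k(n+jr)-N_k(n)-w_kjr|\le u,\qquad k\in J,\ \ 0\le j\le h .
\end{equation}
We call it \emph{deficient} if it is straight and the sequence shifted by $n+jr$ lies in $H'$ for fewer than $(\Prob(F)-\eta)h$ of the indices $0\le j\le h-m$. We claim that, almost surely, in every interleaving the starting points of deficient segments have upper density at most $\eta$.

For the segment at $n$, let $a_k$ be the multiple of $u$ in $(N_k(n)+u,\,N_k(n)+2u]$, and let $a=(a_k)_{k\in J}$. Say that \emph{test $j$} of the pair $(a,w)$ succeeds if the steps
\[
Y_k\big(a_k+\lfloor w_kjr\rfloor+i\big),\qquad 1\le i\le r,\ \ k\in J,
\]
form an element of $F$. If \eqref{eq:straight} holds and $0\le j\le h-m$, then
\begin{gather*}
0\le a_k+\lfloor w_kjr\rfloor-N_k(n+jr)\le3u\le\eps r,\\
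a_k+\lfloor w_kjr\rfloor+r\le N_k(n+(j+m)r),
\end{gather*}
where the second line uses $w_kmr\ge3r\ge r+3u$. So these tests involve only steps used within the segment, and the success of test $j$ implies $H'$ at $n+jr$. Thus the pair $(a,w)$ of a deficient segment is \emph{poor}, meaning that fewer than $(\Prob(F)-\eta)h$ of its tests $0,\dots,h-m$ succeed.

For a fixed pair each test succeeds with probability $\Prob(F)$. Tests whose indices agree modulo $m$ use disjoint steps and are independent. Applying Hoeffding's inequality to each residue class, we find $\kappa=\kappa(p,\eta)>0$ such that a fixed pair is poor with probability at most $e^{-\kappa h}$, provided $h$ is large in terms of $p$ and $\eta$.

Now consider $s$ adjacent segments, the first of which is at some $n<hr$. Make a list giving the vector $a$ of each segment, and also a vector $w$ satisfying \eqref{eq:straight} for some of the straight segments, which we call marked. From one segment to the next each $a_k$ increases by at most $hr+u$, and in the first segment $a_k\le hr+2u$. Hence all interleavings together give at most $(10h/\eps)^{2ds}$ lists. This collection of lists is not random, and within a list the tests of different marked segments use disjoint steps. The probability that some list has at least $\eta s$ marked segments, all with poor pairs, is therefore at most
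\[
(10h/\eps)^{2ds}\,e^{-\kappa\eta hs}\le e^{-s},
\]
once $h$ is large enough. The Borel--Cantelli lemma proves the claim.

Straightness depends only on finitely many labels and $H'$ is closed, so the event that the segment at $0$ is deficient is open. By the portmanteau theorem it has probability at most $\eta$ under any limit $\sP_0$, and so at most $C\eta$ under $\sP$. Since $h$ does not depend on $r$, the ergodic theorem shows that the segment at $0$ is straight with $\sP$-probability $1-o(1)$ as $r\to\infty$. This event does not involve $F$. Taking the expected number of indices $j$ at which $H'$ holds and using stationarity, we get
\[
\sP(H(F))\ge\sP(H')\ge\Prob(F)-(C+1)\eta-o(1),
\]
uniformly in $F$. As $\eta$ is arbitrary, the lemma follows.
\end{proof}

The second lemma finds the scales at which to look. It uses truncated moments of the kind familiar from \cite{Pruitt}. Given $J$, define
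\begin{gather*}
G(x):=\sum_{k\in J}\Prob(|Y_k|>x),\qquad R(x):=\sum_{k\in J}\E\big[|Y_k|;|Y_k|>x\big],\\
U(x):=x^{-2}\sum_{k\in J}\E\big[Y_k^2;|Y_k|\le x\big].
\end{gather*}
All three tend to zero as $x\to\infty$. For the rest of this section $x$ runs through the values $2^j$, $j\ge0$.

\begin{lemma}\label{lem:tails}
At least one of the following holds.
\begin{itemize}
\item[(i)] For some constant $C_0$, $R(x)\le C_0\,x\,U(x)$ for infinitely many $x$.
\item[(ii)] $R$ is strictly positive, and with ${\cal X}:=\{x:U(x)\le18\,G(x)\}$,
\[
\sum_{x\in{\cal X}}\frac{x\,G(x)}{R(x)}=\infty .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that (i) fails. Then $R_j:=R(2^j)>0$ for all $j$. Put $a_j=2^jG(2^j)/R_j$ and $b_j=2^jU(2^j)/R_j$, so that $b_j\to0$. The contribution of $2^j<|Y_k|\le2^{j+1}$ to $R_j$ can be bounded in two ways:
\[
R_j-R_{j+1}\le2a_jR_j,\qquad R_j-R_{j+1}\le2b_{j+1}R_{j+1}.
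\]
Since $R_j\to0$, the first bound gives $\sum_ja_j=\infty$. The second gives $R_j/R_{j+1}\to1$. Further $U(2x)\le U(x)/4+G(x)$, so for large $j$,
\[
b_{j+1}\le\frac{R_j}{R_{j+1}}\Big(\frac{b_j}2+2a_j\Big)\le\frac23b_j+3a_j .
\]
Summing gives $\sum_{j\le n}b_j\le9\sum_{j\le n}a_j+O(1)$. If $2^j\notin{\cal X}$ then $a_j<b_j/18$. These indices therefore contribute at most $\frac12\sum_{j\le n}a_j+O(1)$ to $\sum_{j\le n}a_j$, and (ii) follows.
\end{proof}

Walks with finite variance fall under (i). An example for (ii) is a mean zero step that is bounded below and has $\Prob(Y>x)\sim1/(x\log^2x)$. Its walk satisfies $S(n)/(n/\log n)\to-1$ in probability, so on this scale two such walks with opposite signs do cancel.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:walks}]
Take a realization for which Lemma~\ref{lem:pattern} holds, and suppose that the conclusion fails. Write $\sP$ for the law of the stationary sequence. Conditioning on an invariant event of positive probability preserves the hypotheses. We may therefore assume that there are a set $J$ containing a non-trivial walk and constants $p\in(0,1)$ and $K$ such that, a.s., only labels in $J$ occur, $v_k\ge p$ for $k\in J$, and the times $n$ with $|X_n|\le K$ have positive frequency. Call these times \emph{good}. We treat the two cases of Lemma~\ref{lem:tails} in turn.

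\medskip
\noindent\emph{Case (i): a fluctuation that cannot be cancelled.}
Let $x\to\infty$ through values with $R(x)\le C_0xU(x)$. Note that $U(x)>0$ for large $x$. We use Esseen's concentration inequality \cite{Esseen}: if $S(n)$ is a sum of $n$ independent copies of $Y$ and $\tilde Y$ is the difference of two such copies, then for an absolute constant $A$,
\[
\sup_{a\in\RL}\Prob(|S(n)-a|\le x)\le A\,\big(n\,\E\min\{\tilde Y^2/x^2,1\}\big)^{-1/2}.
\]
If $\bar y$ is a median of $Y$ then $\Prob(|Y-\bar y|>t)\le2\Prob(|\tilde Y|>t)$, and so
\[
\E[Y^2;|Y|\le x]\le4\,\E\min\{\tilde Y^2,x^2\}+2\bar y^2 .
\]
For non-constant $Y$ and $x\ge1$, the right side is at most a constant times $\E\min\{\tilde Y^2,x^2\}$.

Fix a point $v^*$ in the support of $(v_k)_{k\in J}$. Put $r=\lceil C_1/U(x)\rceil$ and $m_k=\lfloor v_k^*r/2\rfloor$. Apply these inequalities to the walk that contributes most to $U(x)$, conditionally on the other walks. If the constant $C_1$ is large enough, then for all large $x$,
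\begin{equation}\label{eq:spread}
\Prob\Big(\Big|\sum_{k\in J}S_k(m_k)\Big|>x\Big)\ge\frac34 .
\end{equation}
Next let $s=\lceil3\eps r/p\rceil$, where $\eps>0$ is small enough that $s\le m_k$. Truncating the steps at $x$ and centering both parts gives
\[
\E|S_k(s)|\le x\sqrt{sU(x)}+2sR(x)\le C_2\sqrt\eps\,x
\]
for large $x$, with $C_2$ independent of $\eps$. Let $F$ be the open pattern of length $r$ on which the event in \eqref{eq:spread} holds and, for all $k\in J$ and $0\le n\le s$,
\[
|S_k(n)|<\frac x{4d},\qquad|S_k(m_k\pm n)-S_k(m_k)|<\frac x{4d}.
\]
By Doob's maximal inequality we can fix $\eps$ so that $\Prob(F)\ge1/2$ for all large $x$.

Now condition $\sP$ on the invariant event that $|v_k-v_k^*|<\eps$ for all $k\in J$. With probability tending to one,
\[
\eps r\le N_k(s)\le s,\qquad|N_k(\lfloor r/2\rfloor)-m_k|\le\eps r,\qquad k\in J.
\]
If $H(F)$ also occurs, with shifts $z_k$, then $N_k(s)-z_k\in[0,s]$ and $N_k(\lfloor r/2\rfloor)-z_k$ is within $s$ of $m_k$. The definition of $F$ then gives $|X_{\lfloor r/2\rfloor}-X_s|>x/2$. By Lemma~\ref{lem:pattern} this has probability at least $1/2-o(1)$. By stationarity its probability is at most $2\sP(|X_0|>x/4)$, which tends to zero. This is a contradiction.

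\medskip
\noindent\emph{Case (ii): too many long excursions.}
Let $x\to\infty$ in ${\cal X}$. Put $\gamma=1/(5000d^2)$ and $r=\lfloor\gamma/G(x)\rfloor$, and choose $k^*\in J$ with $\Prob(|Y_{k^*}|>x)\ge G(x)/d$. Let $F$ be the open pattern of length $r$ on which, for some $n^*\in[pr/4,pr/2]$,
\begin{itemize}
\item $|Y_{k^*}(n^*)|>x$, and
\item when this step is replaced by $0$, every sum of $i$ consecutive steps of any one walk has absolute value less than $x/(4d)+2R(x)\,i$, for all $i$.
\end{itemize}
For a given $n^*$, the probability that $Y_{k^*}(n^*)$ is the only one of the $r|J|$ steps to exceed $x$ in absolute value is at least $G(x)/(2d)$. These events are disjoint for different $n^*$. Conditionally on one of them, the other steps are independent. For large $x$ their means are at most $2R(x)$ in absolute value, because $\E Y_k=0$, and their variances sum to at most $2rx^2U(x)\le36\gamma x^2$. By Kolmogorov's inequality, all the centered partial sums are less than $x/(8d)$ in absolute value with conditional probability at least $1-64d^2\cdot36\gamma\ge1/2$. In that case $F$ holds. So $\Prob(F)\ge p\gamma/(40d)$ for large $x$.

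Take $\eps=p^2/16$. By the ergodic theorem, with probability tending to one, each of the intervals $[pr/8,pr/5]$ and $[3r/4,r]$ contains a good time, and
\[
N_k(\lfloor pr/8\rfloor)\ge\eps r,\qquad N_k(\lfloor3r/4\rfloor)\ge pr/2+\eps r,\qquad k\in J .
\]
Suppose that $H(F)$ also occurs. Then the large step of the pattern is taken at a time in $[pr/4,3r/4]$. So there are consecutive good times $n'<n''$ in $[pr/8,r]$ such that it is taken during $(n',n'']$, and all steps taken during this interval belong to the pattern. Hence
\[
2K\ge|X_{n''}-X_{n'}|\ge x-\frac x4-2R(x)(n''-n').
\]
For $x\ge8K$ this gives $n''-n'\ge\ell(x):=x/(4R(x))$.

Let $g(\ell)$ be the probability that $0$ is good and the next good time is at least $\ell$. By Lemma~\ref{lem:pattern} and a union bound over $n'$, the product $r\,g(\ell(x))$ is bounded away from zero. Thus there is $c>0$ such that
\[
g(\ell(x))\ge c\,G(x)\qquad\mbox{for all large }x\in{\cal X}.
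\]
On the other hand, for an integer $\ell\ge1$, $g(\ell)$ is the probability that the last good time in $(-\infty,0]$ is $1-\ell$. So $\int_0^\infty g\le1$. The function $g$ is non-increasing, and the intervals $(\ell(x)/2,\ell(x)]$ are disjoint because $\ell(2x)\ge2\ell(x)$. Therefore $\sum_x\ell(x)g(\ell(x))\le2$. It follows that $\sum_{x\in{\cal X}}xG(x)/R(x)<\infty$, contradicting (ii).
\end{proof}

\section{Knowledge of the Future Does Not Stabilize}

We now extend the martingale condition of \cite[Theorem~3.1]{NRS} to general durations and arbitrary schedules. Servers and routes play no part in the argument, so in this section we allow a wider class of networks.

For each operation $k$, the pairs $(\xi_k(n),\bzeta_k(n))\in(0,\infty)\times\RL^M$ are i.i.d.\ and integrable, and different operations are independent. An \emph{action} is a non-empty set of operations that may run together, and ${\cal A}$ is the family of actions. A schedule is a function with $\mathbf{T}(0)=\mathbf{0}$ such that, for $s<t$, the vector $(\mathbf{T}(t)-\mathbf{T}(s))/(t-s)$ is a convex combination of indicator vectors of actions. The state is given by \eqref{eq:Q}, with no sign constraint. The schedules of Section~1 are of this form, with an action consisting of one operation from each server. The drifts of an operation and of an action are
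\[
\bb_k:=\mu_k\,\E\bzeta_k(1),\qquad\bDelta_a:=\sum_{k\in a}\bb_k .
\]
We first record a form of the law of large numbers that is not affected by time changes.

\begin{lemma}\label{lem:noise}
For each $\eta>0$ there is a constant $B$ such that, almost surely, for each $k$ there is a right-continuous function $\mathbf{A}_k$ with
\[
\Big\|\sum_{n\le\nu_k(u)}\bzeta_k(n)-\bb_ku-\mathbf{A}_k(u)\Big\|\le B\qquad\mbox{for all }u\ge0,
\]
whose total variation on $[0,u]$ is at most $\eta u$ for all large $u$.
\end{lemma}

\begin{proof}
Group the executions of operation $k$ into batches of $h$. Over one batch, the function $\sum_{n\le\nu_k(u)}\bzeta_k(n)-\bb_ku$ has an increment $D$ that is a sum of $h$ i.i.d.\ mean zero vectors, and it has an integrable total variation $D^*$. If $D^*\le B$, let $\mathbf{A}_k$ stay constant during the batch and jump by $D$ at its end. Otherwise let $\mathbf{A}_k$ follow the function. The mean variation of $\mathbf{A}_k$ per batch is at most $\E\|D\|+\E[D^*;D^*>B]$. This is less than $\eta h/\mu_k$ if first $h$ and then $B$ are taken large. A batch has mean duration $h/\mu_k$, so the strong law completes the proof.
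\end{proof}

Given $\balpha\in\RL^M$, put $c_k:=\balpha'\bb_k$ and
\[
Y_k(n):=\balpha'\bzeta_k(n)-c_k\,\xi_k(n).
\]
These are the steps of $d$ independent mean zero random walks.

\begin{theorem}\label{thm:neg}
Suppose that $\balpha'\bDelta_a\ge0$ for all $a\in{\cal A}$, and that every action with $\balpha'\bDelta_a=0$ contains an operation whose walk is non-trivial. Then almost surely, for every initial state, every schedule and every $K$,
\[
\lim_{t\to\infty}\frac1t\int_0^t\ind\{|\balpha'\bQ(s)|\le K\}\,ds=0 .
\]
In particular the network is strongly non-stabilizable.
\end{theorem}

\begin{proof}
Fix a realization for which Theorem~\ref{thm:walks}, Lemma~\ref{lem:noise} for rational $\eta$, and the countably many strong laws used below all hold. Suppose that for some schedule, some $K$ and some $\delta>0$, the time average exceeds $\delta$ for arbitrarily large $t$.

List the completions in order of time, breaking ties arbitrarily. Let the $n$-th occur at time $t_n$, with $t_0=0$. Let $I_n$ be its operation and $\hat\xi_n$ its duration. The labels $I_n$ interleave the walks, with steps $y_n$. Define
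\[
\btau_n:=\mathbf{T}(t_n)-\mathbf{T}(t_{n-1}),\qquad Z_n:=\balpha'\bQ(0)+\sum_{j=1}^n(y_j+c_{I_j}\hat\xi_j),
\]
so that $\balpha'\bQ=Z_n$ on $[t_n,t_{n+1})$. Three relations hold:
\begin{itemize}
\item[(a)] $Z_n=Z_{n-1}+y_n+c_{I_n}\hat\xi_n$.
\item[(b)] $\btau_n$ is a non-negative combination of indicator vectors of actions.
\item[(c)] If $n<n'$ are successive occurrences of label $k$, then $\sum_{n<j\le n'}\tau_{j,k}=\hat\xi_{n'}$.
\end{itemize}

\noindent\emph{Step 1: a stationary limit.}
Take a large $t$ as above and let $N$ be the number of completions in $[0,t]$. Then $N\to\infty$ and $N=O(t)$. Let $N^*$ be the number of $0\le n\le N$ with $|Z_n|\le K$. During each interval $[t_n,t_{n+1})$, $n\le N$, an operation works on at most one of its first $N+1$ executions, and the total time allocated is at least the time elapsed. So for any integer $B$,
\[
\delta t\le dBN^*+\sum_{k=1}^d\sum_{i\le N+1}\xi_k(i)\,\ind\{\xi_k(i)>B\}.
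\]
If $B$ is large, the double sum is eventually below $\delta t/2$. Hence $N^*/N$ is bounded away from zero.

Consider the laws of the sequence $(I_n,y_n,\hat\xi_n,\btau_n,Z_n)_{n\ge1}$ shifted by a uniform element of $\{0,\dots,N-1\}$, where $Z_n$ is regarded as a point of $[-\infty,\infty]$. The first $N$ pairs $(y_n,\hat\xi_n)$ are taken from among the first $N$ pairs of the $d$ operations. By the strong law, their empirical laws are tight in $\RL\times(0,\infty)$ and uniformly integrable. Further,
\begin{equation}\label{eq:tau}
\sum_{n\le N}\tau_{n,k}\le\sum_{n\le N}\hat\xi_n\,\ind\{I_n=k\}+\max_{i\le N+1}\xi_k(i),
\end{equation}
and the maximum is $o(N)$. So along a subsequence the laws converge to a stationary law $\sP_0$, which we extend to $n\in\mathbb{Z}$. Relations (a)--(c) are closed conditions, so they hold $\sP_0$-a.s. Also $\sP_0(|Z_0|\le K)>0$.

\medskip
\noindent\emph{Step 2: two properties of the limit.}
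From \eqref{eq:tau}, Fatou's lemma and uniform integrability, $\sE_0\,\tau_{0,k}\le\sE_0[\hat\xi_0;I_0=k]<\infty$. On $\{v_k>0\}$, relation (c) shows that $\tau_{n,k}$ and $\hat\xi_n\ind\{I_n=k\}$ have the same long-run average. So $\sE_0[\tau_{0,k};v_k>0]=\sE_0[\hat\xi_0;I_0=k]$ by the ergodic theorem. Consequently,
\begin{equation}\label{eq:unused}
\tau_{n,k}=0\ \mbox{ for all }n,\ \mbox{ a.s.\ on }\{v_k=0\}.
\end{equation}

Next read Lemma~\ref{lem:noise} at the completion epochs of operation $k$. It writes $S_k(i)$ as a bounded sequence plus a sequence whose variation up to $i$ is eventually at most $C\eta i$, with $C$ independent of $\eta$. Averaging over starting points and using Fatou's lemma gives $\sE_0|y_1+\dots+y_n|\le C_\eta+dC\eta n$, with $C_\eta$ independent of $n$. Hence
\begin{equation}\label{eq:lln}
(y_1+\dots+y_n)/n\to0\quad\mbox{in }\sP_0\mbox{-probability}.
\end{equation}

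\noindent\emph{Step 3: reduction to Theorem~\ref{thm:walks}.}
By (a), the event that $Z_0$ is finite is invariant, and by Step~1 it has positive probability. Let $\sP$ be $\sP_0$ conditioned on this event. Under $\sP$ the law of $(I_n,y_n)_{n\ge1}$ is attainable. On $\{v_k>0\}$ define the age $a_{n,k}:=\sum_{n'<j\le n}\tau_{j,k}$, where $n'$ is the last occurrence of label $k$ at or before $n$. On $\{v_k=0\}$ put $a_{n,k}=0$. By (c) and \eqref{eq:unused},
\[
a_{n,k}-a_{n-1,k}=\tau_{n,k}-\hat\xi_n\,\ind\{I_n=k\}.
\]
So $X_n:=Z_n+\sum_kc_ka_{n,k}$ is finite, is jointly stationary with the other coordinates, and satisfies
\[
X_n-X_{n-1}=y_n+\mathbf{c}'\btau_n .
\]
By (b) and the hypothesis, $\mathbf{c}'\btau_n\ge0$. By \eqref{eq:lln} and the stationarity of $X_n$, the averages of $\mathbf{c}'\btau_n$ tend to zero in probability. The ergodic theorem now gives $\mathbf{c}'\btau_n=0$ a.s., so $y_n=X_n-X_{n-1}$. By Theorem~\ref{thm:walks}, only labels of trivial walks occur.

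However, by (c) some $\btau_n$ is non-zero. Since $\mathbf{c}'\btau_n=0$, it is a combination of actions with $\balpha'\bDelta_a=0$. So $\tau_{n,k}>0$ for some $k$ whose walk is non-trivial, and $v_k>0$ by \eqref{eq:unused}. This is a contradiction.
\end{proof}

One special case is worth stating separately. Take $M=1$, unit durations, and single operations as the actions. We find that if $S_1,\dots,S_d$ are independent non-trivial mean zero random walks, then almost surely the set
\[
\Big\{n:\ \Big|\sum_{k=1}^dS_k(N_k(n))\Big|\le K\Big\}
\]
has density zero for every interleaving and every $K$.

\section{A Necessary and Sufficient Condition}

We return to the networks of Section~1. Let $\mathbf{m}_k\in\RL^L$ give the mean work still required from each server by a job that is about to undergo operation $k$. With $\mathbf{e}_\ell$ the unit vectors,
\[
\mathbf{m}_k=\mu_k^{-1}\mathbf{e}_{\sigma(k)}+\sum_{l\le M}P_{kl}\,\mathbf{m}_l .
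\]
The columns of $\bW$ are the $\mathbf{m}_k$ with $k>M$. Let $\bW_0$ be the matrix with columns $\mathbf{m}_k$, $k\le M$. Then
\begin{equation}\label{eq:work}
\bW_0\,\bb_k=\mu_k\,\mathbf{m}_k\,\ind\{k>M\}-\mathbf{e}_{\sigma(k)} .
\end{equation}

We now define the policy. Put $\beta=3\max_k\mu_k/\min_k\mu_k$. For $k\le M$, let $\beta_k$ be $\beta$ times the mean number of operations remaining for a job in queue $k$, so that $\beta_k=\beta+\sum_lP_{kl}\beta_l$. Put $\eps=1/\sum_{k\le M}\beta_k$. Let $V(\mathbf{0})=0$, and for $\bx\in\RL^M\setminus\{\mathbf{0}\}$ let
\[
\psi_k(\bx):=\Big(1-\frac{x_k}{\eps\|\bx\|}\Big)^+,\qquad
V(\bx):=\|\bx\|\Big(1+\frac\eps2\sum_{k\le M}\beta_k\,\psi_k(\bx)^2\Big).
\]
The second term penalizes queues that are short compared with the others. Under the policy ${\cal P}^*$, in a state $\bx\ne\mathbf{0}$ each server runs the operation of its own that minimizes the index $\nabla V(\bx)'\bb_k$, with ties broken by a fixed rule. In state $\mathbf{0}$ each server runs a fixed push.

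\begin{theorem}\label{thm:main}
Consider a network satisfying the assumptions of Section~1.
\begin{itemize}
\item[(i)] If \eqref{eq:crit} fails, the network is strongly non-stabilizable.
\item[(ii)] If \eqref{eq:crit} holds, the network is stabilizable by ${\cal P}^*$. If in addition the durations are exponential, then under ${\cal P}^*$ the Markov process $\bQ$ enters a positive recurrent class with probability one, from every initial state.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Condition \eqref{eq:crit} says that $\one$ is an interior point of the cone generated by the columns of $\bW$. If it fails, there is $\mathbf{w}\ne\mathbf{0}$ with $\mathbf{w}'\one\le0$ and $\mathbf{w}'\mathbf{m}_k\ge0$ for all pushes $k$. Put $\balpha=\bW_0'\mathbf{w}$. By \eqref{eq:work}, $c_k\ge-w_{\sigma(k)}$ for all $k$. An action has one operation from each server, so
\[
\balpha'\bDelta_a=\sum_{k\in a}c_k\ge-\mathbf{w}'\one\ge0 .
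\]
If $\balpha'\bDelta_a=0$, then $c_k=-w_{\sigma(k)}$ for all $k\in a$, and so $c_k\ne0$ for some $k\in a$. The walk of this operation is non-trivial, because its duration is non-constant and independent of its routing. Theorem~\ref{thm:neg} applies.

(ii) By Lemma~\ref{lem:policy} below, ${\cal P}^*$ is feasible, and the drift $\bDelta(\bx)$ of the action that it selects satisfies $\nabla V(\bx)'\bDelta(\bx)\le-\delta$ for $\bx\ne\mathbf{0}$. The function $V$ is positively homogeneous of degree one and continuously differentiable away from the origin. So it has a finite Lipschitz constant $C_V$, and for every $B$,
\begin{equation}\label{eq:grad}
\sup_{\|\mathbf{z}-\bx\|\le B}\|\nabla V(\mathbf{z})-\nabla V(\bx)\|\to0\qquad\mbox{as }\|\bx\|\to\infty .
\end{equation}

Fix $\eta>0$, take $B$ and $\mathbf{A}_k$ from Lemma~\ref{lem:noise}, and set
\[
\tilde\bQ(t):=\bQ(0)+\int_0^t\bDelta(\bQ(s))\,ds+\sum_{k=1}^d\mathbf{A}_k(T_k(t)).
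\]
Then $\|\tilde\bQ(t)-\bQ(t)\|\le dB$. By \eqref{eq:grad} there is a constant $K>0$ such that $\nabla V(\tilde\bQ(t))'\bDelta(\bQ(t))\le-\delta/2$ whenever $V(\tilde\bQ(t))\ge K$. Let $\Phi$ be continuously differentiable with slope in $[0,1]$, equal to zero on $[0,K]$, and of slope one on $[K+1,\infty)$. Apply the chain rule for functions of bounded variation to $\Phi(V(\tilde\bQ))$. Since $T_k(t)\le t$, for all large $t$ we obtain
\[
0\le\Phi(V(\tilde\bQ(t)))\le\Phi(V(\tilde\bQ(0)))-\frac\delta2\int_0^t\ind\{V(\tilde\bQ(s))\ge K+1\}\,ds+C_Vd\eta t .
\]
As $V(\bx)\ge\|\bx\|$, it follows that almost surely
\[
\liminf_{t\to\infty}\rho_{K+1+dB}(t)\ge1-2C_Vd\eta/\delta .
\]
Since $\eta$ is arbitrary, the network is stabilizable.

With exponential durations, $\bQ$ is a Markov jump process with bounded rates and bounded jumps. By \eqref{eq:grad}, its generator applied to $V$ equals $\nabla V(\bx)'\bDelta(\bx)+o(1)$, which is at most $-\delta/2$ outside a finite set. Foster's criterion gives the last assertion.
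\end{proof}

\begin{lemma}\label{lem:policy}
The policy ${\cal P}^*$ never selects an empty queue. If \eqref{eq:crit} holds, there is $\delta>0$ such that $\nabla V(\bx)'\bDelta(\bx)\le-\delta$ in every state $\bx\ne\mathbf{0}$.
\end{lemma}

\begin{proof}
Let $\mathbf{g}=\nabla V(\bx)$. Differentiation gives
\[
g_k=\frac{x_k}{\|\bx\|}\Big(1+\eps\sum_{l\le M}\beta_l\big(\psi_l-\tfrac12\psi_l^2\big)\Big)-\beta_k\psi_k .
\]
For $\bx\ge\mathbf{0}$ we have $0\le\psi_k\le1$. Hence $-\beta_k\le g_k\le2$, and $g_k=-\beta_k$ if $x_k=0$. The index of a push $k$ is $\mu_k\sum_lP_{kl}g_l\le2\max_j\mu_j$. The index of an empty queue $k$ is
\[
\mu_k\Big(\sum_lP_{kl}g_l-g_k\Big)\ge\mu_k\Big(\beta_k-\sum_lP_{kl}\beta_l\Big)=\mu_k\beta\ge3\max_j\mu_j .
\]
Every server has a push, so an empty queue is never selected.

Next we show that the convex hull of the vectors $\bDelta_a$ contains a ball about the origin. Let $\mathbf{z}\in\RL^M$ be small. By \eqref{eq:crit} there is a solution $\btheta$ of $\bW\btheta=\one+\bW_0\mathbf{z}$ that is positive and depends continuously on $\mathbf{z}$. For the pushes put $u_k=\theta_k/\mu_k$. Since all jobs eventually leave, $\bb_1,\dots,\bb_M$ are linearly independent, so the equation
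\[
\sum_{k=1}^du_k\bb_k=\mathbf{z}
\]
determines $u_1,\dots,u_M$. For $\mathbf{z}=\mathbf{0}$ these are the traffic equations, whose solution is positive because every queue can be reached from a push. So the solution is positive for small $\mathbf{z}$. Multiplying the equation by $\bW_0$ and using \eqref{eq:work} gives $\sum_ku_k\mathbf{e}_{\sigma(k)}=\bW\btheta-\bW_0\mathbf{z}=\one$. Thus the $u_k$ of each server sum to one, and $\mathbf{z}$ is the convex combination of the $\bDelta_a$ with weights $\prod_{k\in a}u_k$.

Let $\delta$ be the radius of this ball. The policy minimizes $\mathbf{g}'\bDelta_a$ over all actions, so $\mathbf{g}'\bDelta(\bx)\le-\delta\|\mathbf{g}\|$. Finally $\mathbf{g}'\bx=V(\bx)\ge\|\bx\|$ by homogeneity, so $\|\mathbf{g}\|\ge1$.
\end{proof}

In the two applications that follow, the durations again have any positive, non-constant distributions with finite means.

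\subsection{Push-Pull Rings}

A ring has $M\ge2$ servers and $M$ streams. Stream $i$ is pushed by server $i$ at rate $\lambda_i$ and pulled by server $i+1$ at rate $\mu_i$, with indices taken modulo $M$. Put $\gamma_i=\lambda_i/\mu_i$ and $u_i=\theta_i/\lambda_i$. Then $\bW\btheta=\one$ reads
\begin{equation}\label{eq:ring}
u_i+\gamma_{i-1}u_{i-1}=1,\qquad i=1,\dots,M,
\end{equation}
and this system has determinant $1-(-1)^M\prod_i\gamma_i$. So the ring is stabilizable if the determinant is non-zero and the solution of \eqref{eq:ring} is positive. In all other cases it is strongly non-stabilizable.

If all the $\gamma_i$ equal $\gamma$, then $u_i=1/(1+\gamma)$ is a solution. Such an even ring is therefore stabilizable exactly when $\gamma\ne1$. The case $\gamma=1$ is the conjecture of \cite{NRS} for even rings, and $M=2$ gives the push-pull network. Such an odd ring is stabilizable for every $\gamma>0$, including the critical value and arbitrarily large values. The policy here is ${\cal P}^*$ rather than the pull-priority rule considered in \cite{GLNWZ,NRS}.

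\subsection{Re-entrant Lines on Two Servers}

Let $L=2$, with any number of streams and any routes, and with at least one stream starting at each server. The columns of $\bW$ lie in the non-negative quadrant, and $\one$ is interior to their cone exactly when there is a column strictly on each side of the diagonal. So the network is stabilizable if and only if one stream needs more mean work from server~1 than from server~2, and another needs more from server~2 than from server~1.

The network is critical in the sense of \cite{NRS} when all the columns lie on the diagonal, and it is then strongly non-stabilizable. The proof of Theorem~\ref{thm:main}(i) does not use the assumption that every server has a push, so this also holds when all streams start at the same server. The criterion further excludes mixed cases, such as the push-pull network with $\lambda_1=\mu_1$ and $\lambda_2\ne\mu_2$.

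\section{Closing Comments}

Theorem~\ref{thm:main} compares two extremes of control. The policy ${\cal P}^*$ uses only the mean rates, the routing probabilities and the current queue lengths. A general schedule may use the entire future. Since the two have the same stability region, so does every class of controls between them, such as those that observe residual times or a forecast.

The proof of Theorem~\ref{thm:walks} goes through a stationary limit and gives no rate at which $\rho_K(t)$ tends to zero. It therefore does not measure how much knowledge of the future can reduce queues over a finite horizon. In part (ii) of Theorem~\ref{thm:main}, stability for general durations means almost sure tightness of time averages. Positive Harris recurrence would also require a petite set argument, which we have not given.

Two features of the model are used throughout: each operation takes its durations in a fixed order, and these durations are independent. Some restriction on the order is unavoidable, since a controller that may choose freely from an infinite supply can change the mean durations. It would be interesting to know whether the number of jobs can be kept tight when \eqref{eq:crit} fails if jobs within a queue may overtake one another, and for which dependent sequences of durations knowledge of the future does change the stability region.

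\end{document}
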